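# A SHORT PROOF OF CONSERVATIVE COVERAGE FOR PROPAGATION-INTEGRATED INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an observational network study, a confidence interval must allow for dependence between nodes and for weights fitted on the same data. Anonymous (2027) proves that the Propagation-Integrated Inference (PIN) estimator is asymptotically normal and that its intervals are conservative. We give a short, self-contained proof. One expansion of a moment generating function supplies both the central limit theorem and the control of the fitted weights. Resampling one treatment at a time controls the variance estimator, using only the operator norm of its kernel. The argument needs no graph coloring, joint cumulants, counting of connected tuples, or entrywise bounds on the kernel. It recovers every conclusion of the two original theorems. It also weakens a rate condition for coverage from $\min(a,b)>\eta$ to $\min(a,b)>\eta/2$, where $n^{-a}$ and $n^{-b}$ are the fitting errors and neighborhoods have size $O(n^\eta)$.

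## 1 INTRODUCTION

Under network interference, treating one node can change the outcomes of others (Aronow and Samii, 2017; Leung, 2022). Outside randomized experiments, the probability of each exposure must also be estimated. Anonymous (2027), which we call *the source*, proposes PIN for this setting. Its main guarantee is conservative coverage (its Proposition 4.3). The full statement consists of its Theorem C.1 on asymptotic normality and its Theorem C.2 on the variance estimator and coverage.

A proof faces three challenges. The *Sums* challenge is to handle dependent sums, including sums with fitted coefficients. The *Linearization* challenge is to reduce the estimator and its scores to functions of nearby treatments. The *Kernel* challenge is to show that a quadratic form concentrates although its matrix may be dense.

For *Sums*, we expand a moment generating function and evaluate it at two scales. For *Linearization*, we absorb the Hájek normalization into the weights, so that two estimates control the estimator, its second-order correction and its scores. For *Kernel*, we use the Efron–Stein argument.

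Theorem 4.4 contains both theorems of the source and gives coverage under the conditions that the source requires for normality alone. Appendices A–C contain the whole proof. Beyond elementary inequalities, it uses only Slutsky's lemma and the fact that $\mathbb E e^{xW_n}\to e^{x^2/2}$ for all real $x$ implies $W_n\xrightarrow{d}N(0,1)$ (Curtiss, 1942).

## 2 Network Interference and the PIN Estimator

There are $n$ nodes in a fixed network with symmetric path distance $\ell_A$. The random treatment vector $D\in\{0,1\}^n$ determines the outcome $Y_i$ and the exposure $T_i$, which lies in a fixed finite set. For an array $f=(f_i)_{i\le n}$, write $\langle f\rangle=n^{-1}\sum_i f_i$. Products and quotients of arrays are entrywise. For distinct exposures $t,t'$, define
$$
\pi_i(u)=\Pr(T_i=u),\qquad \mu_i(u)=\mathbb E[Y_i\mid T_i=u],\qquad \tau=\langle\mu(t)-\mu(t')\rangle .
$$

### 2.1 The Estimator and Its Standard Error

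PIN is computed from fitted exposure probabilities $\widehat\pi_i(u)$, outcome predictions $\widehat m_i(u)$ and propagation directions $\widehat U_i\in\mathbb R^r$. Fix an exposure $u$ and omit it from the notation. With $\dagger$ denoting the Moore–Penrose inverse, put
$$
\begin{gathered}
I_i=\mathbf 1\{T_i=u\},\qquad \widehat h=\langle I/\widehat\pi\rangle,\qquad w_i=I_i/(\widehat h\,\widehat\pi_i),\\
q_i=(1-w_i)\widehat U_i,\qquad p_i=I_i(Y_i-\widehat m_i)\widehat U_i,\qquad \Omega=\langle I\widehat U\widehat U^\top\rangle,\\
G_{ij}=q_i^\top\Omega^\dagger p_j,\qquad J_i=\frac1{n-1}\sum_{j\ne i}(G_{ij}+G_{ji}),\qquad \Delta=\tfrac12\langle J\rangle .
\end{gathered}
$$
If $r=0$, then $G=0$. The estimated mean, scores and pairwise remainders at this exposure are
$$
\begin{aligned}
\widehat\mu&=\langle\widehat m\rangle+\langle w(Y-\widehat m)\rangle+\Delta,\\
\widehat z_i&=\widehat m_i-\langle\widehat m\rangle+w_i\{Y_i-\widehat m_i-\langle w(Y-\widehat m)\rangle\}+J_i-2\Delta,\\
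Q_{ij}&=\mathbf 1\{i\ne j\}\{\tfrac12(G_{ij}+G_{ji}-J_i-J_j)+\Delta\}.
\end{aligned}\tag{1}
$$
Their contrasts are $\widehat\tau=\widehat\mu(t)-\widehat\mu(t')$, $\widehat Z=\widehat z(t)-\widehat z(t')$ and $\widehat R=Q(t)-Q(t')$. The source's second-moment matrix is block diagonal over exposures. Hence these contrasts are exactly its $\widehat\tau_{\rm PIN}$, $n\widehat s^{\rm PIN}$ and $\widehat R(t,t')$, given in its equations (B.7), (C.2) and (C.3).

Let $K_{ij}=\mathbf 1\{\ell_A(i,j)\le b_n\}$ for a deterministic cutoff $b_n$. Let $K^+$ be the spectral positive part of $K$, so that $K^+\succeq0$ and $K^+\succeq K$. PIN reports
$$
\widehat{\rm Var}=\frac{\widehat Z^\top K^+\widehat Z}{n^2},\qquad
\widehat{\rm SE}=\widehat{\rm Var}^{1/2}+\frac{\{2\operatorname{tr}(\widehat RK^+\widehat RK^+)\}^{1/2}}{n(n-1)}. \tag{2}
$$

We compare these with oracle quantities. Put $\xi_i(u)=\mathbf 1\{T_i=u\}\{Y_i-\mu_i(u)\}$, which has mean zero, and
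$$
V_i=\frac{\xi_i(t)}{\pi_i(t)}-\frac{\xi_i(t')}{\pi_i(t')},\qquad
\gamma_i=\mu_i(t)-\mu_i(t')-\tau,\qquad Z=\gamma+V,\qquad \sigma_n^2=\operatorname{Var}\langle V\rangle .
$$

### 2.2 Conditions

These are the source's conditions, with its labels in parentheses and unused clauses omitted. Constants do not depend on $n$, and $C$ may change from line to line. "With high probability" means with probability tending to one.

**Assumption 1** (B.1, B.2). The $D_i$ are independent, $|Y_i|\le C$, and $\pi_i(u)\ge\epsilon>0$. The pair $(T_i,Y_i)$ depends only on treatments within a fixed distance $R$ of $i$, and $b_n\ge2R$. Each set $N_i=\{j:K_{ij}=1\}$ has at most $\kappa=C_0n^\eta$ elements, where $0\le\eta<1/4$.

**Assumption 2** (B.1, B.3, B.4, C.1). For fixed $a,b>0$ and every $u$,
$$
\|\widehat\pi(u)-\pi(u)\|_\infty=O_p(n^{-a}),\qquad \|\widehat m(u)-\mu(u)\|_\infty=O_p(n^{-b}).
$$
The dimension $r$ is bounded. After a common nonsingular linear transformation of the $\widehat U_i$, the following hold with high probability.

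* $\epsilon/2\le\widehat\pi_i(u)\le1$, $|\widehat m_i(u)|\le C$, $\|\widehat U_i\|\le C$, and $\langle\widehat U\widehat U^\top\rangle$ is the identity.
* The arrays $\widehat\pi,\widehat m,\widehat U$ lie in deterministic families that can be covered, for each $0<\delta<1$, by $C(n/\delta)^C$ balls of radius $\delta$ in the maximum norm.

**Assumption 3** (C.2). $\liminf_n n\sigma_n^2>0$.

## 3 Proving Coverage: Challenges

Limit theory and variance estimation on networks are developed by Chin (2018), Kojevnikov et al. (2021) and Leung (2022). Gao and Ding (2025) introduce $K^+$ to make network variance estimates conservative, and Klosin and Roth (2026) also study its upward bias. These works do not treat PIN's fitted arrays or its second-order correction. To our knowledge, the source contains the only earlier proof of the theorem. We keep its oracle quantities, its union bound over a polynomial cover, its factorization of the pair sum, and its calculation of $\mathbb E[Z^\top K^+Z]$. The changes are as follows.

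**Sums.** The source obtains tail bounds by coloring a dependency graph, as in Janson (2004). It separately obtains normality by bounding cumulants of every order, as in Janson (1988). We replace both arguments with one expansion. That expansion is known: it belongs to Stein's method (Raič, 2007; Chen et al., 2013), and a version follows from the cumulant bounds of Féray et al. (2013). The two identities in our proof of it also appear in Cai et al. (2026, proof of Lemma 3.1), who work under exponential moment conditions. Uniformly bounded summands need only a few lines.

**Linearization.** The source centers the numerator and denominator of the Hájek ratio separately, and restricts its covers to shrinking neighborhoods of the truth. We treat the normalized weight as a single fitted array and use a bound proportional to that array's norm. What remains is the usual doubly robust decomposition (Robins et al., 1994).

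**Kernel.** The source expands fourth moments, bounds the entries of $K^+$, and counts connected quadruples. It treats the linear and quadratic terms separately. We apply the inequality of Efron and Stein (1981) and Steele (1986) once to the whole form. Park and Wager (2026) use related Poincaré inequalities for variance estimation under interference.

## 4 The Proof in Three Steps

Define
$$
\rho=\sqrt{\kappa\log n/n},\qquad \delta_\pi=n^{-a}+\rho,\qquad \delta_m=n^{-b}+\rho .
$$
All three tend to zero.

### 4.1 Step 1: Expand the Moment Generating Function

Call an array $X$ *local* if its entries are bounded by a constant and each $X_i$ is a function of the treatments within distance $R$ of $i$. The arrays $I-\pi$, $\xi$ and $V$ are local and centered, and $Z$ is local.

Call a random array $f$ *admissible* if there is a deterministic set $\mathcal F_n$ of at most $n^C$ arrays such that, with high probability, $\|f\|_\infty\le C$ and $\min_{f^\circ\in\mathcal F_n}\|f-f^\circ\|_\infty\le C/n$. Such an array may depend on all the data.

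**Proposition 4.1.** *Under Assumption 1, let $X$ be local and centered, and let $S=\sum_iX_i$. Then*
$$
\log\mathbb Ee^{\theta S}=\tfrac12\theta^2\operatorname{Var}S+O(n\kappa^2|\theta|^3),\qquad |\theta|\le1/\kappa, \tag{3}
$$
*with a constant depending only on the bound for $X$. Consequently:*

*(a) If $\liminf_n n^{-1}\operatorname{Var}S>0$, then $S/\sqrt{\operatorname{Var}S}\xrightarrow{d}N(0,1)$.*

*(b) If $f$ is admissible, then $|\langle fX\rangle|\le C(\rho\|f\|_\infty+1/n)$ with high probability.*

Appendix A gives the proof.

### 4.2 Step 2: Linearize the Estimator and the Scores

**Proposition 4.2.** *Under Assumptions 1 and 2,*
$$
\widehat\tau-\tau=\langle V\rangle+O_p(\delta_\pi\delta_m),\qquad
\|\widehat Z-Z\|_\infty=O_p(\delta_\pi+\delta_m),\qquad
\max_{i,j}|\widehat R_{ij}|=O_p(1).
$$

Appendix B derives this from Proposition 4.1(b).

### 4.3 Step 3: Resample One Treatment and Conclude

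**Proposition 4.3.** *Under Assumption 1, $\operatorname{Var}(Z^\top K^+Z)\le Cn\kappa^4$.*

The variance estimator therefore targets the mean of $n^{-2}Z^\top K^+Z$, which is
$$
s_n^2=\sigma_n^2+\frac1{n^2}\sum_{i,j}(K^+_{ij}-K_{ij})\operatorname{Cov}(V_i,V_j)+\frac1{n^2}\sum_{i,j}K^+_{ij}\gamma_i\gamma_j . \tag{4}
$$

**Theorem 4.4.** *Suppose Assumptions 1 and 2 hold. Both sums in (4) are nonnegative, and:*

*(a) If $\min(a,b)>\eta/2$, then $\widehat{\rm Var}^{1/2}$ and $\widehat{\rm SE}$ both equal $s_n+o_p(n^{-1/2})$.*

*(b) If $\min(a,b)>\eta$, then $\widehat{\rm Var}=s_n^2+o_p(n^{-1})$.*

*(c) If $\min(a,b)>\eta/2$, $a+b>1/2$ and Assumption 3 holds, then*
$$
(\widehat\tau-\tau)/\sigma_n\xrightarrow{d}N(0,1),\qquad
\Pr\{\widehat{\rm Var}\ge(1-\varepsilon)\sigma_n^2\}\to1\quad\text{for every }\varepsilon>0.
$$
*Under the same conditions, for every $\alpha\in(0,1)$ and with $\Phi$ the standard normal distribution function,*
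$$
\liminf_{n\to\infty}\Pr\left\{|\widehat\tau-\tau|\le\Phi^{-1}(1-\alpha/2)\,\widehat{\rm SE}\right\}\ge1-\alpha .
$$

Appendix C proves both results. Part (b) is the source's expansion (C.12). Part (c) contains its Theorem C.1 and its conclusions (C.13) and (C.14), the last two under a weaker rate condition.

**Remark 1.** The source's Proposition 4.3 does not repeat the rate conditions of Theorem C.2, from which it is deduced. We read it as including them. Appendix D shows that Assumptions 1–3 alone do not imply coverage.

## 5 Discussion

The restriction $\eta<1/4$ enters both probabilistic steps through the ratio $\kappa^2/\sqrt n$. This ratio bounds the error in (3) at the central limit scale, and it bounds the order of the fluctuation of $n^{-1}Z^\top K^+Z$.

The weaker rate condition comes from comparing standard errors directly. Replacing the fitted scores costs a factor $\kappa$ in the variance but only $\sqrt\kappa$ in its square root, and coverage needs only the square root. Like the source's theorem, our result requires interference of bounded range and consistency of both fitted models.

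## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## A The Moment Generating Function: Derivation and Proof

### A.1 Derivation of (3)

Write $S_B=\sum_{k\in B}X_k$ and $\mathbb E_\theta W=\mathbb E[We^{\theta S}]/\mathbb Ee^{\theta S}$. If $k\notin N_i$, the balls of radius $R$ about $i$ and $k$ are disjoint. So $X_i$ is independent of $S-S_{N_i}$, and $X_iX_j$ is independent of $S-S_{N_i\cup N_j}$. Hence
$$
\mathbb E_\theta\big[X_ie^{-\theta S_{N_i}}\big]=0,\qquad
\mathbb E_\theta\big[(X_iX_j-\mathbb E[X_iX_j])\,e^{-\theta S_{N_i\cup N_j}}\big]=0 .
$$
Both exponents are $O(|\theta|\kappa)=O(1)$. Expanding the first exponential to first order and the second to order zero gives
$$
\mathbb E_\theta X_i=\theta\sum_{j\in N_i}\mathbb E_\theta[X_iX_j]+O(\theta^2\kappa^2),\qquad
\mathbb E_\theta[X_iX_j]=\mathbb E[X_iX_j]+O(|\theta|\kappa).
$$
Substitute the second equation into the first and sum over $i$. Since $\operatorname{Var}S=\sum_i\sum_{j\in N_i}\mathbb E[X_iX_j]$,
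$$
\frac{d}{d\theta}\log\mathbb Ee^{\theta S}=\mathbb E_\theta S=\theta\operatorname{Var}S+O(n\kappa^2\theta^2).
$$
Integrating from $0$ proves (3). The formula for the variance also shows that $\operatorname{Var}S\le Cn\kappa$.

### A.2 Proof of Proposition 4.1

(a) Fix $x\in\mathbb R$ and take $\theta=x/\sqrt{\operatorname{Var}S}=O(n^{-1/2})$. For large $n$, (3) applies, and its right side is $x^2/2+O(\kappa^2/\sqrt n)\to x^2/2$.

(b) Take $\theta=\rho/\kappa$, which is at most $1/\kappa$ for large $n$. For each nonzero $f^\circ\in\mathcal F_n$, the array $f^\circ X/\|f^\circ\|_\infty$ is local and centered, with the same bound as $X$. By (3), its sum $S^\circ$ satisfies
$$
\log\mathbb Ee^{\pm\theta S^\circ}\le Cn\kappa\theta^2=C\log n .
$$
Summing over signs and over $f^\circ$ gives $\mathbb E\exp(\theta\max_{f^\circ}|S^\circ|)\le n^{C'}$. By Markov's inequality, with probability at least $1-1/n$,
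$$
\max_{f^\circ}|S^\circ|\le(C'+1)\log n/\theta=(C'+1)n\rho .
$$
On this event, $|\langle f^\circ X\rangle|\le C\rho\|f^\circ\|_\infty$ for all $f^\circ\in\mathcal F_n$ at once. Choosing $f^\circ$ within $C/n$ of $f$ proves (b). □

## B The Estimator and the Scores: Derivation and Proof

Fix an exposure and work on the events in Assumption 2. All bounds are uniform over nodes.

### B.1 Derivation of two estimates

Assumption 2 with $\delta=1/n$ makes $\widehat\pi$, $\widehat m$ and the coordinates of the normalized $\widehat U$ admissible. Bounded deterministic arrays are admissible. So is a bounded random scalar repeated $n$ times, by rounding it to a multiple of $1/n$. Admissibility is preserved by sums, products, and reciprocals of arrays bounded away from zero: apply the same operation to the approximating arrays.

Proposition 4.1(b) with $X=I-\pi$ now gives
$$
\widehat h=\langle\pi/\widehat\pi\rangle+O_p(\rho)=1+O_p(\delta_\pi),\qquad
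\Omega=\langle\pi\widehat U\widehat U^\top\rangle+O_p(\rho).
$$
With high probability, therefore, $1/2\le\widehat h\le2$ and every eigenvalue of $\Omega$ is at least $\epsilon/2$. When $\Omega$ is invertible, a nonsingular linear transformation of $\widehat U$ leaves $G_{ij}$ unchanged, so using the normalized directions does not alter (1). The quantities $q_i$, $p_i$, $\Omega^{-1}$, $G_{ij}$ and $Q_{ij}$ are all $O_p(1)$.

Put $\omega=1/(\widehat h\widehat\pi)$ and $g=\widehat m-\mu$. Both are admissible, and
$$
w=\omega I,\qquad \|\omega-1/\pi\|_\infty=O_p(\delta_\pi),\qquad \|g\|_\infty=O_p(\delta_m).
$$
For any admissible $f$,
$$
\langle(w-1)f\rangle=\langle\omega f(I-\pi)\rangle+\langle(\pi\omega-1)f\rangle=O_p(\delta_\pi\|f\|_\infty+1/n), \tag{5}
$$
$$
\langle I(Y-\widehat m)f\rangle=\langle f\xi\rangle-\langle Igf\rangle=O_p(\delta_m). \tag{6}
$$
In each line, Proposition 4.1(b) bounds the first term and the maximum norm bounds the second.

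### B.2 Proof of Proposition 4.2

Applying (5) and (6) to the coordinates of $\widehat U$ gives $\langle q\rangle=O_p(\delta_\pi)$ and $\langle p\rangle=O_p(\delta_m)$. Restoring the term $j=i$ in $J_i$ gives
$$
J_i=q_i^\top\Omega^{-1}\langle p\rangle+\langle q\rangle^\top\Omega^{-1}p_i+O_p(1/n)=O_p(\delta_\pi+\delta_m).
$$
Averaging over $i$ and using $1/n\le\rho^2\le\delta_\pi\delta_m$, we get
$$
\Delta=\langle q\rangle^\top\Omega^{-1}\langle p\rangle+O_p(1/n)=O_p(\delta_\pi\delta_m).
$$

The first line of (1) rearranges to
$$
\widehat\mu-\langle\mu\rangle-\langle\xi/\pi\rangle=\langle(\omega-1/\pi)\xi\rangle-\langle(w-1)g\rangle+\Delta .
$$
Each term on the right is $O_p(\delta_\pi\delta_m)$: the first by Proposition 4.1(b) and $\rho\le\delta_m$, and the second by (5).

Finally, (6) with $f=\omega$ gives $\langle w(Y-\widehat m)\rangle=O_p(\delta_m)$. Substituting this and the bounds for $g$, $\omega-1/\pi$, $J_i$ and $\Delta$ into the second line of (1) yields
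$$
\widehat z_i=\mu_i-\langle\mu\rangle+\xi_i/\pi_i+O_p(\delta_\pi+\delta_m).
$$
Taking contrasts of $\widehat\mu$, $\widehat z$ and $Q$ between $t$ and $t'$ proves the three claims. □

## C The Standard Error: Proofs

The symmetric matrix $K$ has absolute row sums at most $\kappa$, so $\|K^+\|_{\rm op}\le\|K\|_{\rm op}\le\kappa$.

### C.1 Proof of Proposition 4.3

Let $F(D)=Z^\top K^+Z$, and obtain $D^{(k)}$ by replacing $D_k$ with an independent copy. The $k$th increment of the martingale $\mathbb E[F\mid D_1,\dots,D_k]$ equals $\mathbb E[F(D)-F(D^{(k)})\mid D_1,\dots,D_k]$. Orthogonality of increments and Jensen's inequality give the Efron–Stein bound
$$
\operatorname{Var}F\le\mathbb E\sum_k\{F(D^{(k)})-F(D)\}^2 .
$$
The vector $v=Z(D^{(k)})-Z(D)$ has bounded entries and vanishes outside $N_k$, so $\|v\|_2^2\le C\kappa$. By Cauchy–Schwarz,
$$
\{F(D^{(k)})-F(D)\}^2=(2v^\top K^+Z+v^\top K^+v)^2\le C\kappa\sum_{i\in N_k}(K^+Z)_i^2+C\kappa^4 .
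$$
Each $i$ belongs to at most $\kappa$ of the sets $N_k$. The sum over $k$ is therefore at most $C\kappa^2\|K^+Z\|_2^2+Cn\kappa^4\le Cn\kappa^4$. □

### C.2 Proof of Theorem 4.4

The two sums in (4) are $\mathbb E[V^\top(K^+-K)V]$ and $\gamma^\top K^+\gamma$, which are nonnegative. Define the seminorm
$$
|x|_+=n^{-1}(x^\top K^+x)^{1/2}\le\sqrt{\kappa/n}\,\|x\|_\infty ,
$$
so that $\widehat{\rm Var}=|\widehat Z|_+^2$. Since $\mathbb EV=0$ and $\operatorname{Cov}(V_i,V_j)=0$ whenever $K_{ij}=0$, we have $\mathbb E[V^\top KV]=n^2\sigma_n^2$, and hence $\mathbb E|Z|_+^2=s_n^2$. Proposition 4.3 and Chebyshev's inequality give
$$
|Z|_+^2=s_n^2+O_p(\kappa^2n^{-3/2})=s_n^2+o_p(1/n). \tag{7}
$$
Proposition 4.2 and the triangle inequality give
$$
|\widehat Z|_+-|Z|_+=O_p\big(\sqrt{\kappa/n}\,(\delta_\pi+\delta_m)\big). \tag{8}
$$
Note also that $\kappa\rho=O(n^{(3\eta-1)/2}\sqrt{\log n})\to0$.

(a) Here $\sqrt\kappa(\delta_\pi+\delta_m)\to0$. Equations (7) and (8), with $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, give $|\widehat Z|_+=s_n+o_p(n^{-1/2})$. The trace in (2) equals $\|(K^+)^{1/2}\widehat R(K^+)^{1/2}\|_F^2\le\kappa^2\|\widehat R\|_F^2$. The second term of $\widehat{\rm SE}$ is thus nonnegative and $O_p(\kappa/n)=o_p(n^{-1/2})$.

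(b) Here $\kappa(\delta_\pi+\delta_m)\to0$. Multiplying (8) by $|\widehat Z|_++|Z|_+=O_p(\sqrt{\kappa/n})$ gives $|\widehat Z|_+^2-|Z|_+^2=o_p(1/n)$. Now apply (7).

(c) The rate conditions and $\eta<1/4$ give
$$
\delta_\pi\delta_m=n^{-a-b}+(n^{-a}+n^{-b})\rho+\rho^2=o(n^{-1/2}).
$$
By Proposition 4.2 and Assumption 3, $(\widehat\tau-\tau)/\sigma_n=\langle V\rangle/\sigma_n+o_p(1)$. This converges to $N(0,1)$ by Proposition 4.1(a). Part (a) and $s_n\ge\sigma_n$ give
$$
\widehat{\rm SE}/\sigma_n\ge\widehat{\rm Var}^{1/2}/\sigma_n\ge1-o_p(1),
$$
which proves the variance bound. For each $c\in(0,1)$, the lower limit of the coverage probability is therefore at least $2\Phi\{c\,\Phi^{-1}(1-\alpha/2)\}-1$. Let $c\uparrow1$. □

## D Why a Rate Condition Is Needed

This example supports Remark 1 and is not part of the proof. Let $n$ be large and even, and let the network be a perfect matching, with $i'$ the partner of $i$. Take independent fair treatments and set
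$$
x_i=(-1)^i,\qquad \lambda=n^{-1/5},\qquad T_i=D_{i'},\qquad Y_i=D_i-\tfrac12+\lambda x_iT_i .
$$
For $(t,t')=(1,0)$, we have $\tau=0$, $V_i=(2D_i-1)(2D_{i'}-1)$ and $\sigma_n^2=2/n$. Use $r=0$, $\widehat m=0$ and $\widehat\pi_i(1)=1-\widehat\pi_i(0)=1/\{2(1+\lambda x_i)\}$. These arrays satisfy Assumptions 1–3 with $\eta=0$ and $a=b=1/5$.

The average $\langle IY/\widehat\pi\rangle$ has mean $\lambda^2$ at exposure $1$ and mean $0$ at exposure $0$. At both exposures its variance is $O(1/n)$, and $\widehat h\to1$ in probability. Thus $\widehat\tau=n^{-2/5}\{1+o_p(1)\}$. Theorem 4.4(a) gives $\widehat{\rm SE}=O_p(n^{-1/2})$, so the coverage probability tends to zero.
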